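# Alternating inertia crosses the spectral gaps of smooth monotone inclusions at logarithmic cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a nested forward-backward-forward algorithm in which blocks of steps without inertia alternate with single steps of very large inertia. For a solvable inclusion given by a monotone $L$-Lipschitz operator plus a maximally monotone operator, its outer iterates are Fejér monotone and converge weakly. Suppose that the sum has continuously differentiable resolvents. Suppose also that the singular values of all its linearizations lie in $m$ bands, running from $\mu>0$ to $L$, with condition numbers $\kappa_i$ and gap ratios $\Gamma_i$. Then each outer iteration halves the distance to the solution and takes at most $C^m\prod\kappa_i\prod(1+\ln\Gamma_i)$ steps, where $C$ is an absolute constant. In convex minimization, $\sqrt{\kappa_i}$ replaces $\kappa_i$.

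These bounds are global and dimension-free. The singular subspaces may vary from point to point, and no modulus of continuity of the derivative is assumed. If only $\mu$ and $L$ are known, the overhead is that of $O(\ln^2(2L/\mu))$ outer iterations. When every $\kappa_i\ge4$, the cost per halving is optimal among deterministic dimension-free methods, up to a factor exponential in $m$. We also show that the result fails for piecewise smooth operators.

**Keywords:** *Monotone inclusion problem, forward-backward-forward algorithm, alternating inertia, spectral gap, oracle complexity, convex minimization.*

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and $L$-Lipschitz, and let $B:H\to2^H$ be maximally monotone. We consider the problem

$$\text{find } x^*\in H \text{ such that } 0\in(A+B)x^*. \tag{1}$$

The forward-backward-forward algorithm of Tseng [1], with an inertial term added, reads

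$$\begin{cases} w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=(I+\lambda B)^{-1}(w_n-\lambda Aw_n),\\ x_{n+1}=y_n-\lambda(Ay_n-Aw_n).\end{cases}$$

Inertia usually destroys Fejér monotonicity. For proximal and averaged iterations, this property is recovered along the even iterates when inertia is switched off at every other step [2, 3]. In 2025, Altıparmak [4] applied this idea to Tseng's algorithm and obtained weak convergence for small $\alpha_n$. That work gives no rate, so it leaves open on which problems interrupted inertia brings a substantial gain.

For affine problems there is a classical answer: the gain comes from gaps in the spectrum. Ordinary steps remove the stiff components of the error, and a long extrapolation then removes the slow ones. This is the principle of the ravine method of Gelfand and Tsetlin [5] and of the projective integrators of Gear and Kevrekidis [6]. To quantify it, let

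$$E=\bigcup_{i=1}^m[\mu_i,L_i],\qquad 0<\mu=\mu_1\le L_1<\mu_2\le\dots<\mu_m\le L_m=L, \tag{2}$$

and put

$$\kappa_i=\frac{L_i}{\mu_i},\qquad \Gamma_i=\frac{\mu_{i+1}}{L_i},\qquad W_\omega=\prod_{i=1}^m\kappa_i^{\omega}\prod_{i=1}^{m-1}(1+\ln\Gamma_i).$$

The best rates for affine problems are described by potential theory [7, 8]. For nonlinear problems, Azizian et al. [9] and Goujaud et al. [10] obtained such spectral rates locally, near a solution. The global results for gaps that we know of rely on a fixed splitting of the space. Oymak [11] treated two fixed, weakly coupled subspaces. The closest work is that of Kelner et al. [12]. They minimized a sum of $m$ smooth strongly convex functions acting on fixed orthogonal subspaces, at a cost of $\prod\sqrt{\kappa_i}$ times $m-1$ factors of order $\ln(L/\mu)$. They also proved a nearly matching lower bound.

Our aim is to obtain the affine complexity globally from the pointwise spectral condition alone. For $B=0$, our result is as follows.

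> *If $A$ is monotone and continuously differentiable, and the singular values of $DA(x)$ lie in $E$ for every $x$, then $C^mW_1$ evaluations of $A$ halve the distance to the solution from any starting point. If $A$ is a gradient, $C^mW_{1/2}$ evaluations suffice.*

For two well-conditioned bands, the cost is $O(\ln(L/\mu))$. The optimal costs without a gap are of order $L/\mu$ and $\sqrt{L/\mu}$, respectively.

The difficulty is that a long step sees an average of derivatives, and averaging matrices can fill a spectral gap. We overcome this by a rigidity argument. For step sizes inside a gap, the reflected resolvent is globally close to an isometry. As John [13] observed, such maps are nearly affine. We deduce that, after a logarithmic number of ordinary steps, the curve $t\mapsto(I+t(A+B))^{-1}x$ is nearly straight across the whole gap, so one inertial step can follow it. Thus our inertial steps alternate with blocks of logarithmic length, where [4] uses single steps.

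Inside the bands we use known tools: the relative error criterion of Solodov and Svaiter [14], its acceleration by Monteiro and Svaiter [15], and recursive regularization [16, 17].

Section 2 collects definitions and known lemmas. Section 3 contains the algorithm, its analysis and the lower bound. Sections 4 and 5 treat convex minimization and image restoration.

## 2. Preliminaries

Throughout, $C$ denotes an absolute constant whose value may change. For a maximally monotone operator $M$ and $t>0$, write $J_t=(I+tM)^{-1}$ and $M_t=(I-J_t)/t$. The singular values of a bounded linear operator $S$ are the points of the spectrum of $(S^*S)^{1/2}$.

**Lemma 1:** [18] The sum $A+B$ in (1) is maximally monotone. Every maximally monotone operator $M$ has the following properties.

1. $J_t$, $I-J_t$ and $2J_t-I$ are nonexpansive on $H$.
2. $g\in My\iff y=J_t(y+tg)\iff g=M_t(y+tg)$.
3. $\|M_tx\|$ is nonincreasing in $t$.
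4. If $g_k\in My_k$, $y_k\rightharpoonup y$ and $g_k\to0$, then $0\in My$.

**Lemma 2:** [18] Let $\{x_k\}$ be Fejér monotone with respect to a nonempty set $\Omega$, that is, $\|x_{k+1}-p\|\le\|x_k-p\|$ for all $p\in\Omega$. If all its weak sequential cluster points lie in $\Omega$, then it converges weakly to a point of $\Omega$.

**Lemma 3 (Hadamard–Lévy):** [19] Let $F:H\to H$ be continuously Fréchet differentiable. If every $DF(u)$ is invertible and $\|DF(u)^{-1}\|\le c$, then $F$ is a diffeomorphism onto $H$. In particular, $F^{-1}$ is $c$-Lipschitz.

**Definition 1:** A maximally monotone operator $M$ is *smooth* if every $J_t$ is continuously Fréchet differentiable. A *tangent pair* at $(y,g)\in\operatorname{gra}M$ is the velocity $(\xi,\gamma)$, at that point, of a differentiable curve in $\operatorname{gra}M$.

Let $M$ be smooth and $Q=DJ_t(y+tg)$. By Lemma 1, the tangent pairs at $(y,g)$ are exactly

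$$(\xi,\gamma)=\big(Qh,\ (h-Qh)/t\big),\qquad h=\xi+t\gamma\in H. \tag{3}$$

**Definition 2:** Let $0<a<b$. A smooth operator $M$ *has the gap* $(a,b)$ if every tangent pair is the sum of two tangent pairs $(\xi_1,\gamma_1)$ and $(\xi_2,\gamma_2)$ at the same point such that

$$\|\gamma_1\|\le a\|\xi_1\|,\qquad \|\gamma_2\|\ge b\|\xi_2\|.$$

**Remark 1:** A continuously differentiable monotone map $M:H\to H$ is smooth by the inverse function theorem, and its tangent pairs are $(\xi,DM(y)\xi)$. By the spectral theorem, it has the gap $(a,b)$ if no $DM(y)$ has a singular value in $(a,b)$. The same holds after adding the normal cone of a closed affine subspace, with $DM(y)$ replaced by its compression to the parallel linear subspace. The normal components are then assigned to $\gamma_2$.

## 3. Main result

Put $M=A+B$ and fix $\mu\in(0,L]$. We use the following conditions.

**Condition 1:** $A$ is monotone and $L$-Lipschitz, $B$ is maximally monotone, and $\Omega=M^{-1}(0)\ne\emptyset$.

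**Condition 2:** For some numbers as in (2), $M$ is smooth and has the gaps $(L_i,\mu_{i+1})$, $1\le i<m$.

**Condition 3:** $\mu\operatorname{dist}(y,\Omega)\le\|g\|$ whenever $g\in My$.

**Remark 2:** Condition 3 holds if $M$ is smooth and all tangent pairs satisfy $\|\gamma\|\ge\mu\|\xi\|$, that is, if there is no singular value below $\mu$. Indeed, (3) and monotonicity give $\|h\|^2\ge(1+t^2\mu^2)\|Qh\|^2$. Hence $J_t$ is a contraction, $\Omega=\{p\}$, and

$$\sqrt{1+t^2\mu^2}\,\|y-p\|\le\|y+tg-p\|\qquad(g\in My).$$

Divide by $t$ and let $t\to\infty$.

Set $\lambda=1/(3L)$ and $K=\lceil\log_2(24L/\mu)\rceil$. The *levels* are the numbers $2^k\lambda$, $0\le k\le K$. The top level $t^*=2^K\lambda$ lies in $[8/\mu,16/\mu)$.

A *call at level $t$* receives a centre $u$ and a guess $z$, and returns a pair $(y,g)\in\operatorname{gra}M$. It *succeeds* if

$$\|y+tg-u\|\le\tfrac13\|y-z\|. \tag{4}$$

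This test is computable. Lemma 1 gives $\|y-J_tu\|\le\|y+tg-u\|$, so the triangle inequality yields

$$\|y+tg-u\|\le\tfrac14\|z-J_tu\|\ \Longrightarrow\ (4)\ \Longrightarrow\ \|y+tg-u\|\le\tfrac12\|z-J_tu\|. \tag{5}$$

A call at level $\lambda$ is the forward-backward-forward step

$$y=(I+\lambda B)^{-1}(u-\lambda Az),\qquad g=\frac{u-y}{\lambda}+Ay-Az. \tag{6}$$

It always succeeds, because $y+\lambda g-u=\lambda(Ay-Az)$. When $z=u$, the point $u-\lambda g$ is Tseng's iterate.

By *repeated calls* we mean calls with a common centre, in which each guess after the first is the point $y$ just returned.

Let $s<t$ be levels, $\tau=s/t$ and $\beta=\tau/(1-\tau)$. A *plain $(t,u)$-step* from $x$ makes ten repeated calls at level $s$, with centre $x+\tau(u-x)$ and first guess $x$. From the last pair $(y,g)$ it forms

$$r=y+tg-u,\qquad x^+=x-\beta r.$$

A *link* from $s$ to $t=2^js$, $j\ge1$, implements a call at level $t$ by calls at level $s$. We use the following links.

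---

**Algorithm 1** Alternating inertial link

**Initialization:** Given $u$ and $z$, put $x_0=z$ and $n=2j$.

**Step 1:** Compute $x_1,\dots,x_{n+1}$ by plain $(t,u)$-steps.

**Step 2:** Compute
$$w=x_{n+1}+\Big(\frac ts-1\Big)(x_{n+1}-x_n).$$

**Step 3:** Make $n+1$ plain $(t,u)$-steps from $w$, and return the last pair $(y,g)$.

---

**Algorithm 2** Band link, plain or accelerated

**Initialization:** Given $u$ and $z$, put $u_0=u$, $z_{-1}=z$ and $\sigma_k=2^{-k}t$.

**Step 1:** For $k=0,\dots,j-1$, compute $z_k$ as follows, and then set $u_{k+1}=(u_k+z_k)/2$.

- *Plain version.* Let $z_k$ be the result of $9\sigma_k/s$ plain $(\sigma_k,u_k)$-steps from $z_{k-1}$.
- *Accelerated version.* Put $y_0=v_0=z_{k-1}$, $\theta_l=2/(l+1)$ and $\beta=s/(\sigma_k-s)$. For $l=1,\dots,\lceil16\sqrt{\sigma_k/s}\rceil$, obtain $y_l$ and $r_l$ by a plain $(\sigma_k,u_k)$-step from $x_l=(1-\theta_l)y_{l-1}+\theta_lv_{l-1}$, and set $v_l=v_{l-1}-\beta r_l/\theta_l$. Let $z_k$ be the last $y_l$.

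**Step 2:** Make three repeated calls at level $s$, with centre $u_j$ and first guess $z_{j-1}$. Return the last pair.

---

Each link makes a fixed number of calls. A *chain* is a sequence of consecutive links leading from $\lambda$ to $t^*$. Its *cost* is the product of these numbers, which is the number of steps (6) in one call at level $t^*$.

---

**Algorithm 3** Self-adaptive alternating inertial forward-backward-forward algorithm

**Initialization:** Choose $x_0\in H$. Make all three links available between every two levels.

**Step 1:** Choose a chain of available links with least cost.

**Step 2:** Using this chain, attempt a call at level $t^*$ with $u=z=x_k$. Test (4) whenever a call at any level returns. At the first failure, abort the attempt, delete the link that returned the failing pair, and go to Step 1.

**Step 3:** With the returned pair $(y_k,g_k)$, set $x_{k+1}=x_k-t^*g_k$. Increase $k$ and go to Step 2.

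---

We begin with the rigidity estimate. It says that, inside a gap, differences of points are nearly orthogonal to differences of values, even when they come from different pairs.

**Lemma 4:** Let $M$ have the gap $(a,b)$, and suppose that $\eta:=ta+1/(tb)\le1/16$. Let $(y_i,g_i)\in\operatorname{gra}M$, $i=0,1,2$, satisfy $\|(y_i+tg_i)-(y_0+tg_0)\|\le r$. Then

$$t\,|\langle y_i-y_0,\,g_k-g_0\rangle|\le30\sqrt\eta\,r^2\qquad(i,k\in\{1,2\}). \tag{7}$$

Consequently, if $\zeta=\sum c_iy_i=t\sum c_i'g_i$, where $\sum c_i=\sum c_i'=0$ and $|c_i|,|c_i'|\le6$, then

$$\|\zeta\|\le C\eta^{1/4}r. \tag{8}$$

**Proof:** We first examine the derivative. Let $Q=DJ_t(u)$ and $R=2Q-I$. The operators $Q$, $I-Q$ and $R$ have norm at most one. By (3) and Definition 2, every $h\in H$ can be written as $h_1+h_2$ with

$$\|(I-Q)h_1\|\le ta\|h_1\|,\qquad \|Qh_2\|\le\frac{\|h_2\|}{tb}.$$

Put $\ell=\max\{\|h_1\|,\|h_2\|\}$ and $e=(I-Q)h_1-Qh_2$. Then $\|e\|\le\eta\ell$, $h_1=Qh+e$ and $h_2=(I-Q)h-e$. Hence $\ell\le2\|h\|$, and $\|Q(I-Q)h\|\le\eta\ell\le2\eta\|h\|$. Therefore

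$$\|R^2-I\|\le8\eta\le\tfrac12.$$

It follows that $R$ is invertible and that $\|Rh\|\ge\|R^2h\|\ge(1-8\eta)\|h\|$. In particular, $\|R^*R-I\|\le16\eta$. Since $(R^*-R)R=R^*R-R^2$, we obtain

$$\|R^*-R\|\le48\eta. \tag{9}$$

We now pass to finite distances. Put $u_0=y_0+tg_0$ and

$$F(v)=(2J_t-I)(u_0+v)-(2J_t-I)u_0.$$

By Lemmas 1 and 3,

$$(1-8\eta)\|v-w\|\le\|F(v)-F(w)\|\le\|v-w\|\qquad(v,w\in H).$$

As $F(0)=0$, polarization gives

$$|\langle F(v),F(w)\rangle-\langle v,w\rangle|\le32\eta r^2\qquad(\|v\|,\|w\|\le r). \tag{10}$$

Fix such $v$ and $w$. Let $\mathcal T$ be the triangle of all $(\alpha,\alpha')$ with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. Expanding the square and using (10), we find on $\mathcal T$ that

$$\|F(\alpha v+\alpha'w)-\alpha F(v)-\alpha'F(w)\|\le2\sqrt{32\eta}\,r\le12\sqrt\eta\,r. \tag{11}$$

Consider the integral

$$\oint_{\partial\mathcal T}\big\langle F(\alpha v+\alpha'w),\ v\,d\alpha+w\,d\alpha'\big\rangle.$$

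By Green's theorem and (9), its absolute value is at most $24\eta r^2$. If $F(\alpha v+\alpha'w)$ is replaced by $\alpha F(v)+\alpha'F(w)$, the integral becomes $\frac12(\langle F(v),w\rangle-\langle F(w),v\rangle)$. By (11), this replacement changes it by at most $48\sqrt\eta\,r^2$. Thus

$$|\langle F(v),w\rangle-\langle F(w),v\rangle|\le108\sqrt\eta\,r^2. \tag{12}$$

Finally, take $v=y_i+tg_i-u_0$ and $w=y_k+tg_k-u_0$. Then

$$4t\langle y_i-y_0,g_k-g_0\rangle=\langle v+F(v),\,w-F(w)\rangle,$$

and (7) follows from (10) and (12). For (8), apply (7) to the terms of

$$\|\zeta\|^2=t\sum_{i,k=1}^2c_ic_k'\langle y_i-y_0,g_k-g_0\rangle.\qquad\square$$

The next lemma compares one long proximal step with a multiple of a short one. Its constants do not depend on the width of the gap.

**Lemma 5:** Let $M$ have the gap $(a,b)$, and let $t=2^js$ with $j\ge1$. Suppose that $ta\le\delta$ and $1/(sb)\le\delta$, where $\delta\le1/32$. For $x_0\in H$, put $x_{k+1}=J_sx_k$. Then

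$$\|x_1-2x_2+x_3\|\le C\delta^{1/4}\|x_0-x_1\|, \tag{13}$$

$$\Big\|\frac st(x_0-J_tx_0)-(x_0-x_1)\Big\|\le3\|x_0-2x_1+x_2\|+C\delta^{1/4}\|x_0-x_1\|. \tag{14}$$

**Proof:** For (13), take $(y_i,g_i)=(x_{i+1},(x_i-x_{i+1})/s)$. Then $y_i+sg_i=x_i$, and

$$y_0-2y_1+y_2=s(g_1-g_2).$$

Apply (8) with parameter $s$ and $r=2\|x_0-x_1\|$.

For (14), put $h_k=M_{2^ks}x_0$ and $e_k=h_k-h_{k+1}$. By Lemma 1, $\|h_k\|\le\|h_0\|$. Let $0\le k\le j-2$ and $\sigma=2^ks$. The pairs $(y_i,g_i)=(x_0-2^i\sigma h_{k+i},\,h_{k+i})$ lie in $\operatorname{gra}M$ and satisfy

$$2y_0-3y_1+y_2=-2\sigma(g_0-3g_1+2g_2)=-2\sigma(e_k-2e_{k+1}).$$

We apply (8) with parameter $\sigma$ and $r=3\sigma\|h_0\|$. This gives

$$\|e_{k+1}\|\le\tfrac12\|e_k\|+C\eta_k^{1/4}\|h_0\|,\qquad \eta_k=\sigma a+\frac1{\sigma b}\le\delta\big(2^{k-j}+2^{-k}\big).$$

Since $\sum_k\eta_k^{1/4}\le C\delta^{1/4}$, summation yields

$$\|h_j-h_0\|\le\sum_{k=0}^{j-1}\|e_k\|\le2\|e_0\|+C\delta^{1/4}\|h_0\|. \tag{15}$$

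It remains to estimate $e_0$. Put $g=(x_1-x_2)/s\in Mx_2$ and $q=\|x_0-2x_1+x_2\|$. Then $\|h_0-g\|=q/s$. Moreover, $g=M_{2s}(2x_1-x_2)$, so $\|h_1-g\|\le q/(2s)$. Hence $s\|e_0\|\le3q/2$. Multiplying (15) by $s$ proves (14). $\square$

For a plain $(t,u)$-step, we use the notation

$$p=J_tu,\qquad Gy=y+tMy-u,\qquad Tx=J_s\big(x+\tau(u-x)\big),\qquad d(x)=x-Tx.$$

The operator $G$ is maximally monotone and $1$-strongly monotone, and its zero is $p$. The identity

$$(1-\tau)\big(y+\beta(y+tg-u)-x\big)=y+sg-\big(x+\tau(u-x)\big) \tag{16}$$

shows that $T=(I+\beta G)^{-1}$. Thus $Tp=p$ and $d$ is nonexpansive. Also, $T$ is $(1-\tau)$-Lipschitz by its definition. We fix $\epsilon=2^{-9}$.

**Lemma 6:** If the ten calls of a plain step from $x$ succeed, then $r\in Gy$ and

$$\|x^+-Tx\|\le\epsilon\|d(x)\|,\qquad \|x^+-y\|\le\tfrac13\|x-y\|, \tag{17}$$

$$\|x^+-p\|^2\le(1-\tau/2)\|x-p\|^2. \tag{18}$$

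**Proof:** By (5), (16) and $\tau\le1/2$,

$$\|x^+-y\|=\|y+\beta r-x\|\le2\cdot2^{-10}\|d(x)\|=\epsilon\|d(x)\|.$$

Since $T(y+\beta r)=y$ and $d(y+\beta r)=\beta r$, both $\|y-Tx\|$ and $\|\beta r-d(x)\|$ are at most $\epsilon\|d(x)\|$. In particular, $\|x-y\|\ge(1-\epsilon)\|d(x)\|$. This proves (17).

Next we use the identity

$$\|x^+-p\|^2=\|x-p\|^2-\|x-y\|^2+\|x^+-y\|^2-2\langle x-x^+,y-p\rangle. \tag{19}$$

By (17) and strong monotonicity, the decrease of the squared distance is at least

$$\tfrac89\|x-y\|^2+2\beta\|y-p\|^2\ge\tau\big(\|x-y\|^2+\|y-p\|^2\big)\ge\tfrac\tau2\|x-p\|^2.\qquad\square$$

**Lemma 7:** There is an absolute constant $\delta\in(0,\epsilon]$ with the following property. Let $M$ have the gap $(a,b)$, and let the levels $s<t$ satisfy

$$ta\le\delta,\qquad \frac1{sb}\le\delta,\qquad \frac st\le\delta. \tag{20}$$

If all calls at level $s$ made by Algorithm 1 succeed, then its output succeeds. The number of these calls is $20(2\log_2(t/s)+1)$.

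**Proof:** The count is immediate. Define $\Delta(x)=\|d(x)-d(Tx)\|$, which is a $2$-Lipschitz function. We claim that, for small enough $\delta$ and all $x\in H$,

$$\Delta(Tx)\le\epsilon\|d(x)\|,\qquad \|\tau(x-p)-d(x)\|\le3\Delta(x)+\epsilon\|d(x)\|. \tag{21}$$

Fix $x$ and put $c=(u-x)/t$. The operator $M-c$ has the same gap as $M$. Its resolvents are $J_\sigma(\cdot+\sigma c)$, and the one with $\sigma=t$ maps $x$ to $p$. Let $x_0'=x$ and $x_{k+1}'=J_s(x_k'+sc)$. Since $Tv=J_s(v+sc+\tau(x-v))$ and $\|x-T^kx\|\le k\|d(x)\|$, we have

$$x_1'=Tx,\qquad \|x_2'-T^2x\|\le\tau\|d(x)\|,\qquad \|x_3'-T^3x\|\le3\tau\|d(x)\|.$$

Lemma 5, applied to $M-c$, now gives (21) with $C\delta^{1/4}+5\delta$ in place of $\epsilon$. Choose $\delta$ so that this number is at most $\epsilon$.

Consider $n+1$ plain steps from any point $x_0$. Put $D=\|x_0-p\|$ and $d_k=d(x_k)$. Then $\|d_0\|\le D$, and $\|x_k-p\|\le D$ by (18). From (17) and (21),

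$$\Delta(x_{k+1})\le3\epsilon\|d_k\|,\qquad \|d_{k+1}-d_k\|\le\Delta(x_k)+\epsilon\|d_k\|.$$

Call an index $k\ge1$ *slow* if $\|d_k\|\ge\frac12\|d_{k-1}\|$. If $k$ is slow, then $\Delta(x_k)\le6\epsilon\|d_k\|$ and $\|d_{k+1}\|\ge(1-7\epsilon)\|d_k\|$. Hence $k+1$ is also slow. There are two cases.

If $n$ is not slow, then no earlier index is slow, and $\|d_n\|\le2^{-n}D=\tau^2D$. Since $T$ is $(1-\tau)$-Lipschitz, $\|x_n-p\|\le\|d_n\|/\tau\le\tau D$.

If $n$ is slow, then (21) gives $\|\tau(x_n-p)-d_n\|\le19\epsilon\|d_n\|$.

In both cases we conclude that

$$\|d_n\|\le2\tau D,\qquad \|x_n-p-d_n/\tau\|\le38\epsilon D.$$

By (17), $\|(x_n-x_{n+1})-d_n\|\le2\epsilon\tau D$. The inertial point is $w=x_n-(x_n-x_{n+1})/\tau$, and the residual of the last step is $r=(x_n-x_{n+1})/\beta$. Therefore

$$\|w-p\|\le40\epsilon D,\qquad \|r\|\le3D.$$

Apply the first bound to Step 1 and the second to Step 3. The output satisfies

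$$\|y+tg-u\|\le120\epsilon\|z-p\|\le\tfrac14\|z-p\|,$$

so it succeeds by (5). $\square$

**Lemma 8:** Suppose that all calls at level $s$ made by Algorithm 2 succeed. Then the plain version succeeds, and it makes at most $Ct/s$ calls. The accelerated version makes at most $C\sqrt{t/s}$ calls, and it succeeds if $M=\partial\varphi$ for a proper, convex, lower semicontinuous $\varphi$.

**Proof:** The counts are geometric sums. Put $p_k=J_{\sigma_k}u_k$. We first show that

$$\|z_k-p_k\|\le\tfrac18\|z_{k-1}-p_k\|\qquad(0\le k<j). \tag{22}$$

In the plain version this follows from (18), because $e^{-9/2}<1/64$.

In the accelerated version, $r_l\in\partial\Phi(y_l)$ for $\Phi=\sigma_k\varphi+\frac12\|\cdot-u_k\|^2$. The second inequality in (17) implies $\langle r_l,x_l-y_l\rangle\ge\frac\beta2\|r_l\|^2$. Put $\mathcal E_l=\Phi(y_l)-\Phi(p_k)$. By convexity,

$$\begin{aligned}\mathcal E_l-(1-\theta_l)\mathcal E_{l-1}&\le\langle r_l,y_l-x_l\rangle+\theta_l\langle r_l,v_{l-1}-p_k\rangle\\&\le\frac{\theta_l^2}{2\beta}\big(\|v_{l-1}-p_k\|^2-\|v_l-p_k\|^2\big),\end{aligned}$$

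where the term $\mathcal E_0$ is absent because $\theta_1=1$. Divide by $\theta_l^2$ and sum, using $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$. This gives

$$\|y_l-p_k\|^2\le2\mathcal E_l\le\frac{\theta_l^2}{\beta}\|z_{k-1}-p_k\|^2.$$

Since $\beta\ge s/\sigma_k$, (22) follows.

Put $q_k=M_{\sigma_k}u_k$. Let $e_k=\|z_k-p_k\|$ for $k<j$, and let $e_j=\|y+sg-u_j\|$ for the returned pair. For $k<j$, the point $p_k+\sigma_{k+1}q_k=(u_k+p_k)/2$ lies at distance $e_k/2$ from $u_{k+1}=p_{k+1}+\sigma_{k+1}q_{k+1}$. Hence $\|p_{k+1}-p_k\|\le e_k/2$. By (22), and by (5) for the last three calls, we obtain $e_{k+1}\le\frac3{16}e_k$.

If $(\xi,\gamma)$ is a difference of two points of $\operatorname{gra}M$ and $\sigma\le t$, monotonicity gives $\|\xi+t\gamma\|\le(t/\sigma)\|\xi+\sigma\gamma\|$. Apply this along the pairs $(p_0,q_0),\dots,(p_j,q_j),(y,g)$. As $p_0+tq_0=u$,

$$\|y+tg-u\|\le\sum_{k=0}^j2^ke_k\le\tfrac85e_0\le\tfrac15\|z-J_tu\|.$$

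The output succeeds by (5). $\square$

**Theorem 9:** Suppose that Condition 1 holds, and let $\{x_k\}$ be generated by Algorithm 3. Put $\omega=1/2$ if $M$ is the subdifferential of a proper, convex, lower semicontinuous function, and $\omega=1$ otherwise.

1. At most $K(K+1)$ attempts are aborted. The sequence $\{x_k\}$ is Fejér monotone with respect to $\Omega$ and converges weakly to a point of $\Omega$. Moreover, $g_k\in My_k$ and $\|g_k\|\le\mu\operatorname{dist}(x_k,\Omega)$.
2. Under Condition 2, every attempt uses at most $C^mW_\omega$ steps (6). There is a chain with at most this cost, depending only on the numbers in (2) and on $\omega$, that never fails.
3. Under Condition 3, $\operatorname{dist}(x_{k+1},\Omega)\le\frac12\operatorname{dist}(x_k,\Omega)$.

Hence, under all three conditions, the distance to $\Omega$ is reduced by the factor $2^{-k}$ within

$$C^mW_\omega\,\big(k+K(K+1)\big)$$

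forward-backward-forward steps. If the bands and $\omega$ are known, the term $K(K+1)$ can be omitted.

**Proof:** Step (6) never fails. When the first failure of an attempt occurs, all calls made by the failing link have succeeded. By Lemma 8, plain band links are therefore never deleted, so a chain is always available. There are $K(K+1)$ other links, and each aborted attempt deletes one of them.

For a completed attempt, (4) reads $\|x_{k+1}-y_k\|\le\frac13\|x_k-y_k\|$. By (19) and monotonicity, for every $p\in\Omega$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\tfrac89\|x_k-y_k\|^2,\qquad t^*\|g_k\|\le\tfrac43\|x_k-y_k\|. \tag{23}$$

Thus $x_k-y_k\to0$ and $g_k\to0$. Weak convergence follows from Lemmas 1 and 2. The bound on $\|g_k\|$ follows from (23) and $t^*\mu\ge8$. This proves the first assertion.

For the second, let $\delta$ be as in Lemma 7. Call the $i$-th gap *wide* if $\Gamma_i\ge4\delta^{-3}$. For each wide gap, let $s_i$ be the smallest level that is at least $1/(\delta\mu_{i+1})$. Let $t_i$ be the largest level that is at most $\delta/L_i$. Then

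$$\delta^{-1}\le\tfrac14\delta^2\Gamma_i\le t_i/s_i\le\Gamma_i,$$

so (20) holds. The intervals $[s_i,t_i]\subset(1/\mu_{i+1},1/L_i)$ are disjoint.

Join each $s_i$ to $t_i$ by Algorithm 1, which makes at most $C(1+\ln\Gamma_i)$ calls. Cover the rest of $[\lambda,t^*]$ by at most $m$ band links, accelerated if $\omega=1/2$. The product of the ratios $t/s$ of these band links is

$$\frac{t^*}{\lambda}\prod_{i\text{ wide}}\frac{s_i}{t_i}\le48\prod_{i=1}^m\kappa_i\prod_{i=1}^{m-1}\Gamma_i\prod_{i\text{ wide}}\frac4{\delta^2\Gamma_i}\le C^m\prod_{i=1}^m\kappa_i.$$

This chain therefore costs at most $C^mW_\omega$. By Lemmas 7 and 8, none of its links can cause a first failure, whichever chain it is used in. So the chain remains available, and the chain chosen in Step 1 costs no more.

For the third assertion, put $D_k=\operatorname{dist}(x_k,\Omega)$. Condition 3 and (23) give

$$D_{k+1}\le\|x_{k+1}-y_k\|+\|g_k\|/\mu\le\tfrac12\|x_k-y_k\|.$$

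Using (23) again, we obtain $D_{k+1}^2\le D_k^2-\frac{32}9D_{k+1}^2$, so $D_{k+1}\le D_k/2$. $\square$

We now show that nonlinear problems cost essentially no more than affine ones. The symmetric case of the next theorem is essentially the lower bound of [12]. We give a short proof that covers both cases, using a resisting oracle as in [20].

**Theorem 10:** Let $H$ be infinite-dimensional, and let every $\kappa_i\ge4$. Consider a deterministic method that evaluates $A$ at $N$ points and outputs $\hat x$. There is an affine monotone $A$, with singular values in $E$ and with a zero $p$ of norm one, such that

$$\|\hat x-p\|\ge\exp(-42^mN/W_1).$$

There is also such an $A$ with symmetric linear part for which the bound holds with $W_{1/2}$ in place of $W_1$.

**Proof:** Let $P$ be a polynomial of degree at most $N$ with $|P|\le1$ on $E$. Put

$$\Lambda(r)=\max_{|z|\le r}\ln^+|P(z)|.$$

By the three circles theorem, $\Lambda$ is a nondecreasing convex function of $\ln r$. Its slope is at most $N$.

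Let $\mu_i\le r\le L_i/4$. The map $w=\sqrt{(r-z)/(L_i-r)}$ sends the disc $|z-r|<L_i-r$, slit along $[r,L_i]$, onto the right half of the unit disc. The harmonic function $\frac4\pi\operatorname{Re}\arctan w$ equals $0$ on the diameter and $1$ on the arc, and it is at most $\frac4\pi\arctan|w|$. The maximum principle therefore gives

$$\Lambda(r)\le\frac4\pi\arctan\sqrt{\frac{2r}{L_i-r}}\ \Lambda(L_i).$$

In particular, $\Lambda(\mu_i)\le3\kappa_i^{-1/2}\Lambda(L_i)$ and $\Lambda(L_i/4)\le0.9\,\Lambda(L_i)$. By convexity, the slope to the right of $\ln L_i$ is at least $\Lambda(L_i)/14$. Hence

$$\Lambda(\mu_{i+1})\ge\Big(1+\frac{\ln\Gamma_i}{14}\Big)\Lambda(L_i),\qquad \Lambda(L_m)\le14N.$$

Combining these inequalities, we obtain $|P(0)|\le1/\rho$, where $\rho=\exp(-42^mN/W_{1/2})$.

By the Hahn–Banach and Carathéodory theorems, there are finitely many $\nu_l\in E$ and real $c_l$ with $\sum|c_l|\le1/\rho$ such that $P(0)=\sum c_lP(\nu_l)$ for all real $P$ of degree at most $N$. Put $\pi_l=|c_l|/\sum|c_k|$, $S=\operatorname{diag}(\nu_l)$ and $q=(\sqrt{\pi_l})_l$. The Cauchy–Schwarz inequality gives

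$$\|P(S)q\|\ge\rho\qquad\text{for real }P\text{ with }\deg P\le N,\ P(0)=1. \tag{24}$$

For the general monotone case, apply the same construction to $\{\nu^2:\nu\in E\}$. Its quantity $W_{1/2}$ is at least the quantity $W_1$ of $E$. Write the nodes as $\nu_l^2$. Let $S$ have the diagonal blocks $\begin{pmatrix}0&-\nu_l\\ \nu_l&0\end{pmatrix}$, and let $q$ have the blocks $(\sqrt{\pi_l},0)$. Writing $P(z)=P_0(-z^2)+zP_1(-z^2)$, we get $\|P(S)q\|^2\ge\sum\pi_lP_0(\nu_l^2)^2$. Thus (24) holds with $\rho=\exp(-42^mN/W_1)$.

In either case, (24) and the invertibility of $S$ show that $Sq,\dots,S^{N+1}q$ are linearly independent. Orthonormalize them in this order and complete them to an orthonormal basis $e_1,\dots,e_d$. For a linear isometry $V:\mathbb R^d\to H$, define

$$Ax=VS(V^*x-q)+\mu(x-VV^*x).$$

This operator has the required properties, and its zero is $p=Vq$.

We construct $V$ while the method runs. After the $k$-th query $x_k$, choose $Ve_k$ orthogonal to $x_1,\dots,x_k$ and to the earlier columns. Choose the remaining columns orthonormal and orthogonal to the first $N$ columns, to all queries and to $\hat x$. Then $V^*x_k\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$, so $Ax_k$ involves only columns already chosen. Finally, $V^*\hat x\in\operatorname{span}\{Sq,\dots,S^Nq\}$. By (24), $\|\hat x-p\|\ge\|V^*\hat x-q\|\ge\rho$. $\square$

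Thus, starting from $x_0=0$, a reduction of the distance by $2^{-k}$ requires at least $42^{-m}W_\omega k\ln2$ evaluations in the worst case.

## 4. Application to convex minimization problem

Consider the problem $\min_{x\in H}f(x)$. We run Algorithm 3 with $A=\nabla f$ and $B=0$. Affine constraints can be included as in Remark 1.

**Theorem 11:** Let $f:H\to\mathbb R$ be twice continuously Fréchet differentiable, and suppose that the spectrum of $\nabla^2f(x)$ lies in $E$ for every $x$. Let $p$ be the minimizer of $f$. Then, from every $x_0$,

$$\|x_k-p\|\le2^{-k}\|x_0-p\|,$$

and $x_k$ is computed with at most $C^mW_{1/2}(k+K(K+1))$ gradient evaluations. If the bands are known, the term $K(K+1)$ can be omitted.

**Proof:** The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz. Conditions 2 and 3 hold by Remarks 1 and 2. Apply Theorem 9 with $\omega=1/2$. $\square$

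**Remark 3:** The hypothesis does not imply a fixed splitting of the space. On $\mathbb R^2$, let $U_x$ be the rotation through the angle $\vartheta\ln(1+\|x\|^2)$, and put

$$f(x)=\tfrac12\langle SU_xx,U_xx\rangle,\qquad S=\operatorname{diag}(2,2b),\quad b>4.$$

For fixed $b$, we have $\nabla^2f(x)=U_x^*SU_x+O(\vartheta)$ uniformly in $x$. For small $\vartheta>0$, all spectra lie in $[1,4]\cup[b,4b]$, while the stiff eigenvector turns through every direction.

Theorem 11 uses no quantitative continuity of the Hessian. Continuity itself cannot be dropped, as the next result shows. It uses a smoothed maximum of the kind studied in [21].

**Proposition 12:** Let $H$ be infinite-dimensional, $N\ge1$ and $L/\mu\ge8N^2$. For every deterministic method that makes $N$ gradient evaluations, there is a convex, piecewise quadratic $f$ with $L$-Lipschitz gradient such that:

- the Hessian has spectrum in $\{\mu,L\}$ on every piece;
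- the output $\hat x$ and the minimizer $p$ satisfy $\|\hat x-p\|>\frac12\|p\|$.

**Proof:** By scaling, assume that $L=1+\mu$. Put $n=2N$, and let $\Sigma$ be the unit simplex of $\mathbb R^n$. For orthonormal $v_1,\dots,v_n$, define $c_i(x)=\langle v_i,x\rangle-i$ and

$$f(x)=\frac\mu2\|x\|^2+\max_{\pi\in\Sigma}\Big\{\langle\pi,c(x)\rangle-\frac12\|\pi\|^2\Big\}.$$

Then $\nabla f(x)=\mu x+\sum\pi_iv_i$, where $\pi$ is the projection of $c(x)$ onto $\Sigma$. On each piece, the derivative of the projection onto $\Sigma$ is an orthogonal projection. This proves the statement about the Hessian.

Choose $v_k$ orthogonal to the first $k$ queries. For $k>N$, choose it orthogonal to all queries and to $\hat x$. At the $k$-th query we have $c_i\le c_k-1$ for $i>k$, so $\pi_i=0$ for these indices. The answer therefore involves only $v_1,\dots,v_k$.

The optimality conditions give

$$p=-\frac1\mu\sum_{i=1}^n\pi_iv_i,\qquad \pi_i=\frac1n+\frac\mu L\Big(\frac{n+1}2-i\Big).$$

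Since $|\pi_i-1/n|\le1/(4n)$, we have $\|\pi\|^2\le17/(16n)$ and $\sum_{i>N}\pi_i^2\ge9/(32n)$. Hence $\|\hat x-p\|^2\ge\frac9{34}\|p\|^2>\frac14\|p\|^2$. $\square$

## 5. Application to image restoration problem

Let $z$ be a noisy observation of $Dx$, where $x\in\mathbb R^d$ is an image. Assume that the nonzero singular values of $D$ lie in $[d_0,1]$, where $d_0>0$. For inpainting, and for subsampling of an orthogonal transform, $d_0=1$. Consider the smoothed $\ell_1$ model

$$f(x)=\ell(Dx-z)+\sigma\sum_j\sqrt{\nu^2+(\Psi x)_j^2}.$$

Here $\sigma,\nu>0$, $\|\Psi\|\le1$, and $\ell$ is twice continuously differentiable with $c_0I\preceq\nabla^2\ell\preceq I$ for some $c_0>0$. Put $a=\sigma/\nu$ and $b=c_0d_0^2$, and assume that $a<b$.

The Hessian of the first term has spectrum in $\{0\}\cup[b,1]$. That of the second term is positive semidefinite and has norm at most $a$. By Weyl's inequalities,

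$$\operatorname{spec}\nabla^2f(x)\subset[0,a]\cup[b,1+a]\qquad(x\in\mathbb R^d).$$

Suppose that a minimizer lies within distance $R$ of $x_0$. For a tolerance $\varepsilon>0$, take $\mu=\min\{a,\varepsilon/R\}$. By the first two assertions of Theorem 9, one iteration with the chain constructed there gives $\|\nabla f(y_0)\|\le\varepsilon$. The number of gradient evaluations is at most

$$\frac C{\sqrt b}\Big(1+\ln\frac ba\Big)\max\Big\{1,\sqrt{\frac{aR}\varepsilon}\Big\}.$$

Along $\ker D$ the gradient is proportional to $\sigma$, so it is natural to take $\varepsilon$ proportional to $\sigma$. With the other parameters fixed, the bound then grows like $\ln(1/\sigma)$ as $\sigma\to0$. The general optimal bound $\sqrt{R/\varepsilon}$ grows like $\sigma^{-1/2}$.

Methods with separate access to the two terms can also exploit this structure, whereas ours uses only $\nabla f$. The estimate does not cover the unsmoothed $\ell_1$ norm, and it gives no gain for blurs whose singular values have no wide gap.

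## 6. Conclusion

For monotone inclusions with continuously differentiable resolvents, alternating inertia crosses a spectral gap of ratio $\Gamma$ at a multiplicative cost of order $1+\ln\Gamma$. The outer iterates remain Fejér monotone, and the gaps need not be known in advance. For a fixed number of bands, each of ratio at least four, the cost per halving is optimal up to a constant among deterministic dimension-free methods. This holds both for monotone inclusions and for convex minimization.

Our constants are large, and we make no claim about numerical performance. We have not determined the sharp rate for very thin bands, or whether a factor exponential in $m$ must separate the nonlinear problem from the affine one.
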